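# Causal vs. anticausal recalibration of predictors, and the convergence of iterative proportional fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the merging of entire predictors, rather than a few of their moments, under Causal Maximum Entropy (CMAXENT). The classical way to compute such a merge is to let the experts take turns, each making the smallest change to a common model that fits their own information. For marginal distributions this is Iterative Proportional Fitting (IPF), whose convergence beyond finite spaces is a conjecture going back to Kullback (1968) and Csiszár (1975). We prove that IPF converges to the maximum entropy distribution whenever some feasible distribution has finite relative entropy, for any finite family of overlapping marginals on any measurable space. As a consequence, taking turns always recovers the CMAXENT predictor in the causal direction, and with early stopping it does so from estimated, mutually inconsistent predictors. In the anticausal direction the same procedure can fail. With a binary target and two continuous covariates, all its iterates can be wrong on almost all of a population that the CMAXENT predictor classifies almost perfectly. A vanishing shrinkage towards the reference distribution removes this failure.

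## 1 Introduction

Suppose that several experts predict the same target, each from a different set of covariates. Many joint distributions agree with all of them, and the Maximum Entropy (MAXENT) principle [2] selects one. Its causal version, CMAXENT [3, 4], first fixes the distribution of the cause and then maximises the conditional entropy of the effect. These principles have been used to merge observational and interventional datasets [5, 6], a task closely related to generalising to variables that were never observed together [7].

Garrido Mejia, Blöbaum, Schölkopf and Janzing [1] showed that the causal direction matters for such a merge. For a binary target and two continuous covariates summarised by first and second moments, CMAXENT gives logistic regression in the causal direction and linear discriminant analysis in the anticausal one. Their work raises two questions. How can the predictors themselves be merged, without reducing them to moments? And does any asymmetry survive once this is done?

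Entire predictors impose infinitely many constraints, and in general the solution has no closed form. The standard remedy is to fit one expert at a time and to cycle through the experts. When the experts report marginal distributions, this is the IPF procedure of Deming and Stephan [8], known for two marginals as Sinkhorn's algorithm. Ireland and Kullback [9] and Kullback [10] extended it to densities. Csiszár [11] observed that the convergence argument was incomplete and gave a proof for finite spaces. Rüschendorf [12] records the general statement as a conjecture and verifies it for two marginals under regularity conditions.

Later results also need further assumptions. For two marginals, Léger [13] bounds the error in the marginals, which does not identify the joint limit. Nutz and Wiesel [14] and Ghosal and Nutz [15] obtain joint convergence under integrability or growth conditions on the reference density. Several disjoint marginals are treated in [16, 17] for a bounded log-density. More general constraints are treated in [18–20] under boundedness, closedness or integrability hypotheses. The variant that fits conditional distributions was studied by Cramer [21]. We know of no earlier proof of the unrestricted conjecture, even for two marginals.

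Our contributions are the following.

- We prove the conjecture for any finite number of marginals, which may overlap, on an arbitrary measurable space (Theorem 1).
- We deduce that fitting one predictor at a time always yields the CMAXENT solution in the causal direction (Corollary 2).
- We show that the same procedure can fail almost completely in the anticausal direction, already with the variables of [1] (Theorem 3). We also repair it (Theorem 5).
- We extend the positive result to estimated marginals and predictors, with a polynomial rate under a second moment condition (Theorems 6 and 7).

Section 2 defines the procedure. Section 3 treats exactly known predictors, Section 4 treats estimated ones, and Section 5 discusses limitations. The proofs are in the appendix.

## 2 Notation and preliminaries

### 2.1 Notation

The target $Y$ takes values in a finite set $\mathcal Y$. The covariates $\mathbf X=(X_1,\dots,X_d)$ take values in arbitrary measurable spaces. Expert $i\in\{1,\dots,m\}$ sees a subvector $\mathbf X_{S_i}$ and reports a predictor $f_i(y\mid \mathbf x_{S_i})$.

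We fix a reference probability measure $R$. All other measures are absolutely continuous with respect to $R$, and lower case letters denote their densities. The relative entropy is $\mathrm{KL}(Q\|P)=\int q\log(q/p)\,dR$. We use this formula also when $P$ is a finite measure.

### 2.2 MAXENT and CMAXENT as projections

We use the following result of Csiszár [11, Theorems 2.1 and 2.2]. Let $\mathcal C$ be a convex set of probability measures that is closed in total variation, and suppose that $\mathrm{KL}(Q\|P)<\infty$ for some $Q\in\mathcal C$. Then $\mathrm{KL}(\cdot\|P)$ has a unique minimiser $\tilde P$ in $\mathcal C$, the *projection* of $P$, and

$$\mathrm{KL}(Q\|P)\ge \mathrm{KL}(Q\|\tilde P)+\mathrm{KL}(\tilde P\|P)\qquad\text{for all }Q\in\mathcal C. \tag{1}$$

The MAXENT solution $P^*$ for a feasible set $\mathcal C$ is the projection of $R$. If $R$ is uniform, it maximises the Shannon entropy. We write

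$$D=\inf_{Q\in\mathcal C}\mathrm{KL}(Q\|R),$$

so that $P^*$ is defined exactly when $D<\infty$.

For the merging problem, let $\mathcal C_i$ be the set of distributions under which $f_i$ is the conditional distribution of $Y$ given $\mathbf X_{S_i}$. Let $\mathcal C_0$ be the set of distributions under which the cause has the law found in the first stage of CMAXENT. Thus $\mathcal C_0$ prescribes the law $P_{\mathbf X}$ of $\mathbf X$ in the **causal direction**, and the law of $Y$ in the **anticausal direction**. All these sets are convex and closed. The CMAXENT solution is the projection of $R$ onto $\mathcal C=\mathcal C_0\cap\dots\cap\mathcal C_m$.

### 2.3 Merging by recalibration

The projection onto a single $\mathcal C_i$, $i\ge1$, is explicit (see [21]):

$$\tilde p(\mathbf x,y)\propto p(\mathbf x,y)\,\frac{f_i(y\mid\mathbf x_{S_i})}{P(y\mid\mathbf x_{S_i})}\,e^{-c(\mathbf x_{S_i})},\qquad c(\mathbf x_{S_i})=\mathrm{KL}\big(f_i(\cdot\mid\mathbf x_{S_i})\,\big\|\,P(\cdot\mid\mathbf x_{S_i})\big). \tag{2}$$

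Indeed, $\tilde P\in\mathcal C_i$, and $\log(\tilde p/p)$ has the same mean under every $Q\in\mathcal C_i$ with $\mathrm{KL}(Q\|P)<\infty$. The projection onto $\mathcal C_0$ *restores the cause*: it replaces the law of the cause and keeps the conditional law of the effect.

**Recalibration** starts from the model $M_0$ obtained by restoring the cause in $R$. At step $t$, the next expert in the cyclic order $1,\dots,m$ applies (2) to $M_{t-1}$, and the cause is restored again. The result is $M_t$. A *round* consists of $m$ steps. The two directions differ only in which variable is restored.

## 3 Known predictors

### 3.1 Fitting marginal distributions

Let $(\Omega,\mathcal F,R)$ be any probability space, and let $\mathcal F_1,\dots,\mathcal F_k$ be sub-$\sigma$-algebras. The $i$-th marginal of a density $p$ is $p^{(i)}=\mathbb E_R[p\mid\mathcal F_i]$. Given $\mathcal F_i$-measurable probability densities $\mu_i$, the feasible set is

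$$\mathcal C=\{Q:\ q^{(i)}=\mu_i\text{ for all }i\}.$$

IPF is the iteration

$$p_0=1,\qquad p_t=p_{t-1}\,\frac{\mu_i}{p_{t-1}^{(i)}}\quad\text{with } i\equiv t \pmod k, \tag{3}$$

where the ratio is set to zero if its denominator vanishes.

**Theorem 1 (Convergence of IPF).** *If $D<\infty$, then $\mathrm{KL}(P^*\|P_t)$ decreases to zero. In particular, $P_t\to P^*$ in total variation.*

We assume no topology, no positivity or boundedness of densities, and no product form for $P^*$. For $k=2$, the theorem says that Sinkhorn's algorithm solves every Schrödinger bridge problem that has a coupling of finite relative entropy. It also covers the three overlapping bivariate distributions of $(X_1,X_2,Y)$, which [1] summarises by moments.

### 3.2 The causal direction

In the causal direction, restoring $P_{\mathbf X}$ cancels the factor $e^{-c}$ in (2). One step becomes

$$M_t(y\mid\mathbf x)\ \propto\ M_{t-1}(y\mid\mathbf x)\,\frac{f_i(y\mid\mathbf x_{S_i})}{M_{t-1}(y\mid\mathbf x_{S_i})}, \tag{4}$$

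normalised over $y$. We measure the error by

$$\Delta_t=\mathbb E_{P_{\mathbf X}}\mathrm{KL}\big(P^*(\cdot\mid\mathbf X)\,\|\,M_t(\cdot\mid\mathbf X)\big).$$

**Corollary 2 (Recalibration in the causal direction).** *If $D<\infty$, then $\Delta_t\to0$. For $R=P_{\mathbf X}\otimes\mathrm{Uniform}(\mathcal Y)$, this holds as soon as $\mathcal C$ is nonempty. In that case, with $H^*$ the maximal conditional entropy of $Y$ given $\mathbf X$ over $\mathcal C$,*

$$\mathbb E_Q[-\log M_t(Y\mid\mathbf X)]=H^*+\Delta_t\qquad\text{for every }Q\in\mathcal C. \tag{5}$$

No predictor has log-loss below $H^*$ under $P^*$. Hence recalibration attains, in the limit, the best worst-case log-loss available to any merging method. For this game-theoretic reading of MAXENT, see [22].

### 3.3 The anticausal direction

On a finite space, Csiszár's theorem [11] gives convergence in both directions. With continuous covariates this is no longer so.

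**Theorem 3 (Recalibration in the anticausal direction).** *For every $\eta\in(0,1/6)$ there are a set $\mathcal S\subset\mathbb R^2\times\{-1,1\}$ of finite measure and predictors $f_1(y\mid x_1)$, $f_2(y\mid x_2)$ with values in $(0,1)$ for which the following holds. Let $R$ be uniform on $\mathcal S$, and let the prescribed law of the cause $Y$ be uniform. Then $D<\infty$, and on an event of $P^*$-probability at least $1-6\eta$,*

$$P^*(Y\mid\mathbf X)\ge1-6\eta\qquad\text{but}\qquad M_t(Y\mid\mathbf X)\le\eta\quad\text{for all }t\ge1.$$

**Remark 4.** Checking the constraints does not reveal the failure. By (1), the relative entropies between consecutive projections are summable, so the distance from $M_t$ to every $\mathcal C_i$ tends to zero.

The failure is due to the direction alone. Keep the same $R$ and the same experts, and prescribe the $\mathbf X$-marginal of $P^*$ in place of the law of $Y$. The feasible set shrinks and still contains $P^*$, so the solution is unchanged. By Corollary 2, recalibration now converges to it.

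The example also shows that the theorem of von Neumann and Halperin on alternating projections onto subspaces [23] has no general analogue for relative entropy. It fails for two linear families for which (1) is always an equality.

### 3.4 Where does the difference come from?

When a marginal is fitted, the correction is a function of the fitted variables. It therefore has the same distribution under the new model as under $P^*$, and a correction that is small for the model is small for $P^*$. The proof of Theorem 1 rests on this fact.

In the anticausal direction the law of the covariates is free. Through the factor $e^{-c}$, the model withdraws mass from the places where it disagrees with an expert. Large corrections at those places then cost almost nothing. In our example, two experts pass one such discrepancy on to ever rarer covariate values, and it is never resolved.

If the experts in an anticausal problem report the mechanisms $P(\mathbf x_{S_i}\mid y)$, the constraints are marginals again and Theorem 1 applies. If they report only predictors, the following modification suffices.

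**Theorem 5 (Recalibration with shrinkage).** *Suppose that $D<\infty$. Before round $n=1,2,\dots$, replace the current density $p$ by the probability density proportional to $p^{\,n/(n+1)}$. Then $\mathrm{KL}(P^*\|M_{nm})\to0$ in either direction.*

The shrinkage is an entropic form of Halpern's anchoring [24], which has Bregman versions in uniformly convex Banach spaces [25]. Our proof applies to arbitrary closed convex constraints.

## 4 Approximately known predictors

Marginals estimated from separate samples usually admit no joint distribution, so their MAXENT problem has no solution. The iteration can still be run. In this section $\mathcal C$, $D$ and $P^*$ refer to the true marginals $\mu_i$. In (3) we replace $\mu_i$ by $\mathcal F_i$-measurable probability densities $\nu_i$ that satisfy

$$\int\mu_i\log(\mu_i/\nu_i)\,dR\le\varepsilon\qquad\text{for all }i.$$

The iterates then have total mass at most one.

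### 4.1 Early stopping

**Theorem 6 (Consistency).** *Fix a problem with $D<\infty$. Along any sequence of estimates and stopping times with $T\to\infty$ and $T\varepsilon\to0$, we have $\mathrm{KL}(P^*\|P_T)\to0$.*

### 4.2 Rates

**Theorem 7 (Polynomial rate).** *Suppose in addition that $p^*=\exp(\psi_1+\dots+\psi_k)$ holds $R$-almost everywhere, where each $\psi_i$ is $\mathcal F_i$-measurable and $\Psi=\sum_i\|\psi_i\|_{L^2(P^*)}<\infty$. Then for all $N\ge1$,*

$$\mathrm{KL}(P^*\|P_{kN})\le 2(1+\Psi)^2N^{-1/(418k^2)}+16kN\varepsilon .$$

**Corollary 8 (Estimated predictors in the causal direction).** *Let $R=P_{\mathbf X}\otimes\mathrm{Uniform}(\mathcal Y)$ and $\mathcal C\neq\emptyset$. Run (4) with predictors $\hat f_i$ whose log-loss exceeds that of $f_i$ by at most $\varepsilon$. Then (5) still holds, and $\Delta_t\to0$ whenever $t\to\infty$ and $t\varepsilon\to0$. If moreover $\mathcal Y=\{-1,1\}$ and $P^*(y\mid\mathbf x)\propto\exp\big(y\sum_iu_i(\mathbf x_{S_i})\big)$, then*

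$$\Delta_{mN}\le2\Big(1+2\sum_i\|u_i\|_{L^2(P_{\mathbf X})}\Big)^2N^{-1/(1672m^2)}+32mN\varepsilon .$$

The last case includes the logistic model with Gaussian causes found in [1].

## 5 Discussion

Finite relative entropy, the condition that defines the MAXENT distribution, is enough for IPF to find it. For the merging of entire predictors, this reveals an asymmetry that does not occur on finite spaces. Conditionals that point from cause to effect can always be fitted one at a time. Conditionals that point from effect to cause may require an additional device such as shrinkage.

The results have some limits. The exponent in Theorem 7 is small, and we do not claim that it is sharp. Corollary 8 takes the law of the causes as known. Theorem 3 is a worst-case statement on a specially constructed support, and it does not say that failure is typical. Finally, the asymmetry we prove concerns the recalibration procedure. The expectation in [1] that every causal inductive bias produces some asymmetry is a broader claim, which we do not address.

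## A Entropy of almost feasible distributions

The following compactness argument is standard.

**Lemma 9.** *Consider finitely many convex sets of probability densities, each closed in $L^1(R)$. Let $D$ be the infimum of $\mathrm{KL}(\cdot\|R)$ over their intersection. If $q_n\ge0$ and the $L^1$ distance from $q_n$ to each set tends to zero, then $\liminf_n\int q_n\log q_n\,dR\ge D$.*

*Proof.* We may assume that the lower limit is finite and is a limit. The $q_n$ are then uniformly integrable, so by the Dunford–Pettis theorem a subsequence converges weakly in $L^1$ to some $q$. Closed convex sets are weakly closed, so $q$ lies in the intersection. The functional $\int q\log q\,dR$ is convex, and it is norm lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous, which gives the claim. ∎

## B Convergence of iterative proportional fitting

We work in the setting of Section 4. Theorem 1 is the case $\varepsilon=0$. In this appendix, $\mathbb E$ is the expectation under $P^*$ and $\|\cdot\|$ is the norm of $L^2(P^*)$.

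### B.1 The entropy balance

Let $d_s=\mathrm{KL}(P^*\|P_s)\ge0$, so that $d_0=D$. If step $s$ uses the index $i$, define on $\{\mu_i>0\}$ the $\mathcal F_i$-measurable functions

$$\alpha_s=\log\frac{\mu_i}{p_{s-1}^{(i)}},\qquad\beta_s=\log\frac{\mu_i}{\nu_i},\qquad\ell_s=\alpha_s-\beta_s,$$

and put $\kappa_s=\mathbb E\alpha_s$.

Suppose that $d_{s-1}<\infty$. Then $0\le\kappa_s\le d_{s-1}$ by the data processing inequality, and $0\le\mathbb E\beta_s\le\varepsilon$. So $\alpha_s$ and $\beta_s$ belong to $L^1(P^*)$ and are finite $R$-almost everywhere on $\{\mu_i>0\}$. On that set $p_s=p_{s-1}e^{\ell_s}$. By induction every $d_s$ is finite, and

$$d_s=d_{s-1}-\kappa_s+\mathbb E\beta_s,\qquad\log p_t=\sum_{s\le t}\ell_s\quad\text{a.e. on }\Omega_+=\bigcap_i\{\mu_i>0\}. \tag{6}$$

Every feasible distribution is carried by $\Omega_+$.

Call the steps $(n-1)k+1,\dots,nk$ the $n$-th *sweep*. Define $x_n\ge0$ by letting $x_n^2$ be the sum of $\kappa_s+\varepsilon$ over this sweep. By (6),

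$$\sum_{n\le N}x_n^2\le D+2kN\varepsilon. \tag{7}$$

### B.2 The total size of the corrections

Relative entropy controls the negative part of $\alpha_s$ in $L^2$, but its positive part only in $L^1$. The next lemma gets around this by telescoping at each point.

**Lemma 10.** *For $t=nk$ there are functions $G,B\ge0$ such that, $P^*$-almost surely,*

$$\sum_{s\le t}|\ell_s|\le\log^+p^*+G+B,\qquad\|G\|\le1+4\sqrt k\sum_{j\le n}x_j,\qquad\mathbb EB\le2t\varepsilon .$$

*Proof.* Let $\omega(z)=e^{-z}-1+z\ge0$. Since $\mathbb Ee^{-\alpha_s}\le1$ and $\mathbb Ee^{-\beta_s}\le1$, we have $\mathbb E\omega(\alpha_s)\le\kappa_s$ and $\mathbb E\omega(\beta_s)\le\varepsilon$.

For $z\le0$ we have $|z|\le\sqrt{2\omega(z)}$. For $z\ge0$, put $u=1-e^{-z}$. Then $\omega(z)=-\log(1-u)-u\ge u^2/2$, so $z=\omega(z)+u\le\omega(z)+\sqrt{2\omega(z)}$. The negative part of $\ell_s$ therefore satisfies

$$\ell_s^-\le\alpha_s^-+\beta_s^+\le\sqrt{2\omega(\alpha_s)}+\sqrt{2\omega(\beta_s)}+\omega(\beta_s).$$

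By (6),

$$\sum_{s\le t}|\ell_s|=\log p_t+2\sum_{s\le t}\ell_s^-\le\log^+p^*+\log^+\frac{p_t}{p^*}+2\sum_{s\le t}\ell_s^- .$$

Take

$$G=\log^+\frac{p_t}{p^*}+2\sum_{s\le t}\Big(\sqrt{2\omega(\alpha_s)}+\sqrt{2\omega(\beta_s)}\Big),\qquad B=2\sum_{s\le t}\omega(\beta_s).$$

The first term of $G$ has norm at most one, because $(\log^+z)^2\le z$ and $\mathbb E[p_t/p^*]\le1$. The rest has norm at most $4\sum_{s\le t}\sqrt{\kappa_s+\varepsilon}$. The Cauchy–Schwarz inequality within each sweep completes the proof. ∎

### B.3 Trimming an iterate

The corrections need not be integrable under $P_t$. They become integrable after a small part of $P_t$ is removed.

**Lemma 11.** *For $t=nk$ there is a set $A$ such that $q=p_t\mathbf 1_A$ has marginals $q^{(i)}=r_i\mu_i$ with $0\le r_i\le4$. The function $\rho=\max_i|r_i-1|$ satisfies $\rho\le3$ and $\|\rho\|\le13k^{3/2}x_n$.*

*Proof.* Let $h(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2(R)}$. This distance does not increase when passing to marginals. Also $h(p,p')^2\le\mathrm{KL}(P\|P')$ whenever $P$ has mass one and $P'$ has mass at most one.

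If step $s$ uses the index $i$, then $h(\mu_i,p^{(i)}_{s-1})\le\sqrt{\kappa_s}$. Moreover $h(\mu_i,p_s^{(i)})\le\sqrt\varepsilon$, because $p_s^{(i)}=\nu_i$ on $\{\mu_i>0\}$. The factor applied in this step is $\mathcal F_i$-measurable, so

$$h(p_s,p_{s-1})=h\big(p_s^{(i)},p_{s-1}^{(i)}\big)\le\sqrt{\kappa_s}+\sqrt\varepsilon .$$

Every index is used during sweep $n$. The triangle inequality gives, for every $i$,

$$h\big(p_t^{(i)},\mu_i\big)\le\sum_{s\text{ in sweep }n}\big(\sqrt{\kappa_s}+\sqrt\varepsilon\big)\le\delta:=\sqrt{2k}\,x_n .$$

On $A_i=\{p_t^{(i)}>4\mu_i\}\in\mathcal F_i$ we have $p_t^{(i)}\le4\big(\sqrt{p_t^{(i)}}-\sqrt{\mu_i}\big)^2$. Hence $P_t(A_i)\le4\delta^2$. Let $A$ be the complement of $\bigcup_iA_i$. Then $q^{(i)}\le4\mu_i$ and $h(q,p_t)\le2\sqrt k\,\delta$. Since $\sqrt{r_i}+1\le3$,

$$\|r_i-1\|\le3\,h\big(q^{(i)},\mu_i\big)\le3(2\sqrt k+1)\delta\le13kx_n .$$

Summing the squares over $i$ bounds $\|\rho\|$. ∎

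The trimmed measure is carried by $\Omega_+$. If $\varphi\in L^1(P^*)$ is measurable with respect to one of the $\mathcal F_i$, then $\varphi q$ is $R$-integrable and

$$\Big|\int\varphi\,q\,dR-\mathbb E\varphi\Big|=\big|\mathbb E[(r_i-1)\varphi]\big|\le\mathbb E\big[\rho\,|\varphi|\big]. \tag{8}$$

Where $q>0$ we have $\log q=\sum_{s\le t}\ell_s$. Applying (8) to each $\ell_s$, and using $\mathbb E\log p_t=D-d_t$, gives

$$\int q\log q\,dR\le D-d_t+\mathbb E\Big[\rho\sum_{s\le t}|\ell_s|\Big].$$

Together with Lemma 10, this yields the central inequality

$$d_{nk}\le\Big(D-\int q\log q\,dR\Big)+\mathbb E\big[\rho\log^+p^*\big]+\|\rho\|\Big(1+4\sqrt k\sum_{j\le n}x_j\Big)+6nk\varepsilon . \tag{9}$$

### B.4 Proof of Theorems 1 and 6

We apply (9) at a well-chosen sweep. This way of choosing it is due to Boyle and Dykstra [26] in Hilbert space.

Let $N=\lfloor T/k\rfloor$ and $E=D+2T\varepsilon$. By (7) and $\sum_{n\le N}1/n\ge\log N$, some $n\le N$ satisfies $nx_n^2\le E/\log N$. Also $\sum_{j\le n}x_j\le\sqrt{nE}$. As $T\to\infty$ and $T\varepsilon\to0$, this choice of $n$ gives

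$$x_n\to0\qquad\text{and}\qquad x_n\sum_{j\le n}x_j\to0 .$$

By Lemma 11, $\|\rho\|\to0$ and the third term of (9) tends to zero. The fourth term is at most $6T\varepsilon$. The second term tends to zero by dominated convergence, since $\rho\le3$ and $\log^+p^*$ is a fixed function in $L^1(P^*)$. Finally, $\|q^{(i)}-\mu_i\|_{L^1(R)}\le\|\rho\|\to0$.

It remains to control the first term. The density $q/\max(r_i,1)+(1-r_i)^+\mu_i$ has $i$-th marginal $\mu_i$, and its $L^1$ distance from $q$ is $\|q^{(i)}-\mu_i\|_{L^1(R)}$. So Lemma 9 applies, and the first term of (9) has upper limit at most zero.

Thus $d_{nk}\to0$. By (6), $d_T\le d_{nk}+T\varepsilon\to0$, which proves Theorem 6. For $\varepsilon=0$, the sequence $d_t$ is non-increasing by (6), and Pinsker's inequality gives convergence in total variation. This proves Theorem 1. ∎

### B.5 Proof of Theorem 7

The inequality $a\log(a/b)\ge a-b$, followed by (8) for each $\psi_i$ and for the constant $1$, gives

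$$\int q\log q\,dR\ge\int q\log p^*\,dR+\int q\,dR-1\ge D-(\Psi+1)\|\rho\| .$$

Also $\mathbb E[\rho\log^+p^*]\le\Psi\|\rho\|$. Put $T=kN$, $S_0=1+\Psi$ and $S_n=S_0+\sum_{j\le n}x_j$. Then (9) and Lemma 11 give

$$d_{nk}\le52k^2x_nS_n+6T\varepsilon\qquad(1\le n\le N).$$

If $d_T\le16T\varepsilon$ we are done, so assume the opposite. Let $g_n=d_{nk}+2(T-nk)\varepsilon$. By (6), $g_{n-1}-g_n\ge x_n^2$, so $g_n\ge g_N=d_T>16T\varepsilon$. Since $g_n\le52k^2x_nS_n+8T\varepsilon$, we obtain

$$g_n\le Kx_nS_n,\qquad K=104k^2 .$$

Next, $g_0=D+2T\varepsilon\le\Psi+g_0/8$, so $g_0\le S_0^2$. In particular $x_n\le S_0$, and hence $S_n\le2S_{n-1}$. Bernoulli's inequality gives

$$\frac{g_{n-1}}{g_n}\ge1+\frac{x_n^2}{g_n}\ge1+\frac{x_n}{2KS_{n-1}}\ge\Big(\frac{S_n}{S_{n-1}}\Big)^{1/(2K)} .$$

Let $u=g_N/S_0^2$. Multiplying these inequalities shows that $S_n\le S_0u^{-2K}$ for $n\le N$. Therefore $x_n\ge g_N/(KS_n)\ge S_0u^{1+2K}/K$. Since $\sum_{n\le N}x_n^2\le g_0\le S_0^2$, it follows that

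$$u\le(K^2/N)^{1/(2+4K)}\le2N^{-1/(418k^2)} .\qquad∎$$

## C Predictor in the causal direction

*Proof of Corollaries 2 and 8.* Apply IPF with $k=2m$ to the list

$$\sigma(\mathbf X),\ \sigma(\mathbf X_{S_1},Y),\ \sigma(\mathbf X),\ \sigma(\mathbf X_{S_2},Y),\ \dots,\ \sigma(\mathbf X),\ \sigma(\mathbf X_{S_m},Y),$$

with the marginals $P_{\mathbf X}$ and $P_{\mathbf X_{S_i}}\otimes f_i$. The feasible set is $\mathcal C_0\cap\dots\cap\mathcal C_m$. Just before the step for expert $i$, the law of $\mathbf X$ is $P_{\mathbf X}$, so that step multiplies the density by the ratio in (4). Hence the model $M_t$ given by (4) is the IPF iterate $P_{2t+1}$, and $\Delta_t=d_{2t+1}$.

With exact predictors, the function $c$ in (2) satisfies $\mathbb E_{P_{\mathbf X}}c\le\Delta_{t-1}<\infty$. So $e^{-c}$ is almost surely positive, and it is indeed cancelled when $P_{\mathbf X}$ is restored. With estimated predictors, the relative entropy between the true and the estimated marginal is the excess log-loss of $\hat f_i$. The convergence claims now follow from Theorems 1 and 6.

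Let $R=P_{\mathbf X}\otimes\mathrm{Uniform}(\mathcal Y)$. Then $D=\log|\mathcal Y|-H^*<\infty$ and $p_{2t+1}=|\mathcal Y|\,M_t(y\mid\mathbf x)$. Each $\ell_s$ has the same mean under all $Q\in\mathcal C$. By (6), $\mathbb E_Q\log p_{2t+1}=D-\Delta_t$, which is (5).

In the logistic case, $\log p^*=\sum_iyu_i-\log\cosh\sum_iu_i$. Since $0\le\log\cosh z\le|z|$, we have $\Psi\le2\sum_i\|u_i\|_{L^2(P_{\mathbf X})}$. Step $2mN+1$ fits an exact marginal, so $\Delta_{mN}\le d_{2mN}$. Theorem 7 gives the stated bound. ∎

## D Predictor in the anticausal direction

We prove Theorem 3, first on a countable set and then with continuous covariates.

### D.1 A countable system

Define

$$w_0=1,\qquad w_1=\eta,\qquad w_j=4^{2-j}\ \text{ and }\ \theta_j=2^{-j}\quad(j\ge2),$$

$$\zeta=\eta^2e^{-3(1+1/\eta)},\qquad V=\frac{2+\log(1/\zeta)}{\eta},\qquad\tau=\sqrt{9/10}.$$

Choose an integer $J\ge4$ so large that

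$$V\Big(2^{1-J}+\sum_{t\ge1}\big(2^{1-J}\tau^{t-2}\big)^{1/2}\Big)\le\frac12 . \tag{10}$$

The points are $c_j$ for $j\ge0$, $b_j$ for $j\ge1$, and $s_j$ for $j\ge2$. The label $Y$ is $(-1)^{j+1}$ at $c_j$ and $s_j$, and $(-1)^j$ at $b_j$.

A *cell* of an expert is a set of points on which that expert's covariate takes one value. The labels split a cell into two sides, which we call back and front. The expert's prediction prescribes the ratio of their masses.

| Cell | Back | Front | Prescribed ratio | Expert |
|---|---|---|---|---|
| $L_0$ | $c_0,\ b_1$ | $c_1$ | $w_0:w_1$ | 1 |
| $L_j$, $j\ge1$ | $c_j$ | $c_{j+1},\ b_j$ | $w_j:w_{j+1}$ | 1 for even $j$, 2 for odd $j$ |
| $L_j'$, $j\ge2$ | $b_j$ | $s_j$ | $\theta_j:(1-\theta_j)$ | 2 for even $j$, 1 for odd $j$ |

Each point lies in exactly one cell of each expert, except that $c_0$ and the $s_j$ lie in only one cell. The other expert leaves them unchanged. The points $c_1$ and $b_1$ share both of their cells and have opposite labels.

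We track unnormalised masses, omitting the global constant in (2). Consider a cell with prescribed ratio $w:w'$, back mass $B$ and front mass $F$. Formula (2) multiplies the back by $e^{-\xi/w}$ and the front by $e^{\xi/w'}$, where

$$\xi=\frac{ww'}{w+w'}\Big(\log\frac Bw-\log\frac F{w'}\Big). \tag{11}$$

The total mass does not increase, since $e^{-c}\le1$ in (2).

For real numbers $a_0,a_1,\dots$, with $a_{-1}=0$, consider the masses

$$p(c_j)=w_j\,e^{(a_{j-1}-a_j)/w_j},\qquad p(b_1)=\zeta e^{a_1-a_0}, \tag{12}$$

$$p(b_j)=w_{j+1}\,e^{-\theta_j(V-a_j)/w_{j+1}},\qquad p(s_j)=\frac{1-\theta_j}{\theta_j}\,p(b_j)\qquad(j\ge2). \tag{13}$$

The initial measure $p_0$ is given by $a_j=V\,\mathbf 1\{j\ge J\}$. Let $\bar p$ be the measure obtained by replacing $V$ and all $a_j$ by zero. Then $p_0\le\bar p$, and $\bar p$ has total mass $1+\eta+\frac43+\zeta+2<e^2$.

### D.2 The iterates

Expert 1 acts at odd steps and expert 2 at even steps. Whenever $L_j$ is updated, add the value $\xi$ from (11) to $a_j$. Then (12) holds at all times.

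An update of $L_j$, $j\ge2$, multiplies $p(b_j)$ by $e^{\xi/w_{j+1}}$. The next step updates $L_j'$, which replaces this factor by a factor $e^{\theta_j\xi/w_{j+1}}$ on both $b_j$ and $s_j$. So (13) holds just before every update of $L_j$.

Put $\lambda_j=w_{j+1}/(w_j+w_{j+1})$, which equals $1/5$ for $j\ge2$. In (11), the front mass of $L_j$ is at least $p(c_{j+1})$, and for $j\ge2$ it is also at least $p(b_j)$. These two bounds give

$$a_j^{\rm new}\le\lambda_ja_{j-1}+(1-\lambda_j)a_{j+1}\qquad(j\ge0), \tag{14}$$

$$a_j^{\rm new}\le\tfrac15a_{j-1}+\tfrac45\big((1-\theta_j)a_j+\theta_jV\big)\qquad(j\ge2). \tag{15}$$

For $j=0$, the term $a_{-1}$ in (14) is to be read as $\log(1+\zeta e^{a_1})$, because the back of $L_0$ has mass $e^{-a_0}(1+\zeta e^{a_1})$.

Let $e_{-1}=e_0=\frac12$ and $e_t=e_{t-1}+V(2^{1-J}\tau^{t-2})^{1/2}$ for $t\ge1$. We claim that after an update of $L_j$ at step $t$,

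$$a_j\le e_t+V2^{j-J}\tau^t. \tag{16}$$

Regard the initial values as updates at step $-1$ for even $j$ and at step $0$ for odd $j$. They satisfy (16). Note also that (16) and (10) imply $a_1\le1$.

Suppose the claim holds before step $t\ge1$. Then the current values satisfy $a_l\le e_{t-1}+V2^{l-J}\tau^{t-2}$ for all $l\ge0$. Also $\log(1+\zeta e^{a_1})\le\frac12\le e_{t-1}$. Put $z=2^{j+1-J}\tau^{t-2}$. A minimum is at most the geometric mean, so

$$V\min(z,2^{-j})\le e_t-e_{t-1}.$$

- If $z\le2^{-j}$, then (14) gives $a_j^{\rm new}\le e_{t-1}+Vz\le e_t$. This case includes $j=0$ and $j=1$, because $J\ge4$.
- If $z>2^{-j}$, then (15) gives $a_j^{\rm new}\le e_{t-1}+V2^{-j}+\frac9{10}V2^{j-J}\tau^{t-2}\le e_t+V2^{j-J}\tau^t$.

This proves (16), so $a_1\le1$ at all times. The total mass stays below $e^2$ and $p(c_0)=e^{-a_0}$, so $a_0\ge-2$. By (12), at every step,

$$\frac{p(b_1)}{p(c_1)}=\frac\zeta\eta\,e^{(a_1-a_0)(1+1/\eta)}\le\eta . \tag{17}$$

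### D.3 The maximum entropy solution

Let $Q$ be a probability distribution on the points that has all the prescribed ratios, and put $\sigma=Q(c_2)$. The cells $L_0$ and $L_1$ give $Q(c_0)=\sigma$ and $Q(c_1)\le\eta$. For $j\ge2$, the remaining cells give

$$\frac{Q(c_j)}{w_j}=\frac{Q(c_{j+1})+Q(b_j)}{w_{j+1}},\qquad Q(b_j)=\theta_j\big(Q(b_j)+Q(s_j)\big). \tag{18}$$

Hence $Q(c_j)\le\sigma w_j$ and $Q(b_j)+Q(s_j)\le\sigma w_{j+1}/\theta_j$ for $j\ge2$. The mass outside $\{c_1,b_1\}$ is thus at most $(1+\frac43+2)\sigma$, and

$$Q(b_1)\ge1-\eta-5\sigma .$$

The measures $p_0$ and $\bar p$ differ at finitely many points. Telescoping (18) gives

$$\mathbb E_Q\log\frac{\bar p}{p_0}=V\Big(\frac{Q(c_J)}{w_J}+\sum_{j=2}^{J-1}\frac{Q(b_j)}{w_{j+1}}\Big)=V\sigma .$$

Therefore $\mathrm{KL}(Q\|p_0)=\mathrm{KL}(Q\|\bar p)+V\sigma\ge V\sigma-2$.

The distribution on $\{c_1,b_1\}$ with masses in the ratio $\eta:1$ is feasible, and its relative entropy to $p_0$ is at most $\log(1/\zeta)$. So the minimiser $Q^*$ exists, and the choice of $V$ forces its value of $\sigma$ to be at most $\eta$. Thus

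$$Q^*(b_1)\ge1-6\eta . \tag{19}$$

### D.4 Continuous covariates and a uniform reference

First, multiply $p_0$ by $e^{A}$ on the back of $L_0$ and by $e^{-A/\eta}$ on its front, with $A$ chosen so that $c_1$ and $b_1$ receive equal mass. By (11), the outcome of step 1 is unchanged. The logarithm of this factor has mean zero under every feasible $Q$, so $Q^*$ is unchanged as well.

Second, add a mirror copy of the whole system, with all labels reversed and with new cells. For each of the points $c_0,s_2,s_3,\dots$, give the expert that had no cell containing it a cell consisting of the point and its mirror image, with prediction $1/2$. By symmetry, the new cells always have the prescribed ratio, and $Y$ is uniform under every iterate. So updating the new cells and restoring the cause change nothing, and each copy evolves as in D.2. The minimiser is unique and hence symmetric, so it equals $\frac12Q^*$ on each copy.

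Third, assign disjoint unit intervals of the $x_i$-axis to the cells of expert $i$, and let $f_i$ be constant on each interval, equal to the prediction for that cell. The two cells of a point determine a unit square. Represent the point by the band

$$\{\mathbf x\text{ in the square}:\ (x_1+x_2)\bmod1<v\}\times\{\text{its label}\},$$

where $v\le1$ is a fixed multiple of its initial mass. Let $\mathcal S$ be the union of these bands. It has finite measure.

All horizontal and vertical sections of a band within its square have length $v$. So (2) preserves densities that are constant on each band, and it acts on their masses by (11). Averaging a feasible density over each band keeps it feasible and does not increase its relative entropy. Hence $P^*$ is also constant on each band, with the masses found above.

The points $c_1$ and $b_1$ occupy the same set of covariate values, with opposite labels. Consider the event formed by the bands of $b_1$ and its mirror image. By (19), it has $P^*$-probability at least $1-6\eta$, and $P^*(Y\mid\mathbf X)\ge1-6\eta$ on it. By (17), $M_t(Y\mid\mathbf X)\le\eta$ on it for all $t\ge1$. This proves Theorem 3. ∎

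## E Recalibration with shrinkage

*Proof of Theorem 5.* Put $d_n=\mathrm{KL}(P^*\|M_{nm})$ and $\lambda=1/(n+1)$. Let $P=M_{(n-1)m}$, and let $Q_n$ have the normalised density $p^{1-\lambda}/Z$. For every probability measure $Q$,

$$\mathrm{KL}(Q\|Q_n)=\lambda\,\mathrm{KL}(Q\|R)+(1-\lambda)\,\mathrm{KL}(Q\|P)+\log Z .$$

Taking $Q=Q_n$ gives $\log Z\le-\lambda\,\mathrm{KL}(Q_n\|R)$. Let $K_n$ be the sum of $\mathrm{KL}(\text{output}\,\|\,\text{input})$ over the projections of round $n$. Taking $Q=P^*$, and applying (1) to each projection, we get

$$(n+1)d_n\le n\,d_{n-1}+z_n,\qquad z_n=D-\mathrm{KL}(Q_n\|R)-(n+1)K_n .$$

We claim that $\limsup_nz_n\le0$. Along any subsequence with $z_n>0$ we have $K_n\le D/(n+1)\to0$. A round starts at $Q_n$ and visits every $\mathcal C_i$, so by Pinsker's inequality the distance from $Q_n$ to each $\mathcal C_i$ tends to zero. Lemma 9 gives $\liminf\mathrm{KL}(Q_n\|R)\ge D$ along this subsequence, which proves the claim.

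Summing the recursion gives $d_n\le(d_0+z_1+\dots+z_n)/(n+1)$. The right-hand side has upper limit at most zero, so $d_n\to0$. ∎
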